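# A Speed–Stability Trade-off for Generalized Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized policy updates need not be the gradient of any objective function. We determine what this freedom gains and what it costs in finite discounted MDPs with an exact critic.

It gains speed. Take tabular softmax policies, and step sizes that ensure ascent and bound the change of each logit at every policy. Gradient ascent then needs $\Omega(\sqrt{|\mathcal S|})$ iterations on *every* objective whose gradient agrees in sign with the critic. With clipped logits and worst-case initialization, it needs $\Omega(|\mathcal S|)$ iterations on *every* objective built from the policy, the rewards, and the policy's Markov chain and Q-values. The second bound is tight, while an objective-free update needs a number of iterations independent of $|\mathcal S|$.

It costs stability. Consider update rules that are bounded, almost everywhere continuous, separable over independent tasks, and consistent in sign with the critic. Every such rule either has an objective or can approximate any continuous vector field using log-linear policies with offsets. Consequently, no continuous rule of this kind is both dimension-free in the tabular setting and stable under function approximation.

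## 1 Introduction

Policy optimization methods are usually designed by choosing an objective and following its gradient. Kumar, Ahmed, Dadashi, Schuurmans and Bellemare [9] proposed designing the update directly. They proved tabular convergence for a family of such updates, and used two updates, expected actor-critic (EAC) and argmax actor-critic (AAC), to train neural networks. Their precedent was TD(0), which is not a gradient and yet converges on-policy with linear features [16].

This proposal raises two questions.

1. **Speed:** can an objective-free update outperform every objective, or only those tried so far?
2. **Stability:** which objective-free updates keep a convergence guarantee when states share parameters?

The lower bounds and counterexamples that we know of concern particular objectives or updates [7; 10; 12; 14]. They leave open the possibility that a better design has both properties. We rule this out for a broad class of rules, which we call admissible (Definition 1). Our contributions, all for an exact critic, are the following.

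1. We prove lower bounds for bounded-step gradient ascent that hold for whole classes of objectives, and show that objective-free updates beat them (Theorems 1 and 2, Proposition 1).
2. We show that every admissible objective-free rule can approximate arbitrary dynamics with log-linear policies (Theorem 3). No continuous admissible rule is both dimension-free and stable (Theorem 4).
3. We identify the admissible rules of the product form used in [9] that have an objective. With at least three actions per state, they are gradients of a fixed weighted sum of values (Theorem 5).

## 2 Background

Fix a discount $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. An MDP $M$ has a finite state set $\mathcal S$, finitely many (at least two) actions in each state, real rewards $r$, transition probabilities $P$, and positive start weights $\rho$. Transition probabilities may sum to less than one, in which case the remaining mass ends the episode. The weights $\rho$ need not be normalized.

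A vector of logits $\theta$ defines the policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. We write $V^\theta$, $Q^\theta$, $A^\theta=Q^\theta-V^\theta$ and $P_\theta$ for its values, Q-values, advantages and state transition matrix. It is *$\varepsilon$-optimal* if $\|V^*-V^\theta\|_\infty\le\varepsilon$. The expected return $J=\rho^\top V^\theta$ has gradient [15]

$$\nabla J(\theta)(s,a)=d_\theta(s)\,\pi_\theta(a|s)A^\theta(s,a),\qquad d_\theta^\top=\rho^\top(I-\gamma P_\theta)^{-1}.$$

Unmarked vector norms are Euclidean.

## 3 Update Rules and Objectives

An *update rule* $\Delta$ assigns to each MDP $M$ a vector field $\Delta_M$ on its logits. With a tabular policy, the iteration is

$$\theta_{k+1}=\theta_k+\alpha_k\Delta_M(\theta_k).\tag{1}$$

A *log-linear class* has logits $\theta=b+\Phi w$. Here $\Phi$ is a feature matrix and $b$ is a fixed offset, the logits of a reference policy. The update reaches the parameters by backpropagation:

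$$w_{k+1}=w_k+\alpha_kG(w_k),\qquad G(w)=\Phi^\top\Delta_M(b+\Phi w).\tag{2}$$

**Definition 1.** *A rule is* admissible *if it has the following properties.*

1. Regularity: *each $\Delta_M$ is bounded, and is continuous at almost every $\theta$.*
2. Separability: *on a disjoint union, $\Delta_{M\sqcup M'}(\theta,\theta')=(\Delta_M(\theta),\Delta_{M'}(\theta'))$.*
3. Critic consistency: *$\Delta_M(\theta)(s,a)$ is positive if $a$ is the unique maximizer of $Q^\theta(s,\cdot)$, and negative if $a$ is the unique minimizer.*

Beyond these conditions, the rule may depend on the MDP in any way. Three examples are:

| Rule | $\Delta_M(\theta)(s,a)$ |
|---|---|
| EAC | $d(s)\,\pi_\theta(a\mid s)A^\theta(s,a)$ |
| AAC | $d(s)\big(\mathbb 1\{a=\arg\max Q^\theta(s,\cdot)\}-\pi_\theta(a\mid s)\big)$ |
| Advantage update | $A^\theta(s,a)$ |

These are admissible for each of the three weightings studied in [9]: $d=d_\theta$, the corresponding weights of the uniform policy, and $d\equiv1$. Normalizing constants are absorbed into the step size. For AAC, ties are broken in a fixed order. It is regular because a difference of Q-values is analytic in $\theta$, and so vanishes either identically or on a null set.

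**Definition 2.** *An admissible rule* has an objective *if, for every $M$, there is a Lipschitz function $\Psi_M$ with $\nabla\Psi_M=\Delta_M$ almost everywhere. Otherwise it is* objective-free.

## 4 Conditions for Speed

Rewards in this section lie in $[0,1]$. All proofs are in the appendix.

Let $B_R=\{\theta:\|\theta\|_\infty\le R\}$ with $1\le R\le\infty$, and let $\Pi_R$ clip each logit to $[-R,R]$. The case $R=\infty$ is the ordinary softmax parametrization.

**Definition 3.** *Let $\Psi$ be continuously differentiable and let $\Gamma=\sup_{B_R}\|\nabla\Psi\|_\infty$. An* ascent run *is a sequence $\theta_0,\dots,\theta_K$ in $B_R$ with $\theta_{k+1}=\Pi_R(\theta_k+\alpha_k\nabla\Psi(\theta_k))$, where $\alpha_k>0$ and*

$$\Psi(\theta_{k+1})-\Psi(\theta_k)\ge\frac{\|\theta_{k+1}-\theta_k\|^2}{2\alpha_k}.\tag{3}$$

*Its* cost *is $\tau=\Gamma\sum_k\alpha_k$.*

Condition (3) is the usual sufficient increase condition. It holds if $\nabla\Psi$ is $L$-Lipschitz and $\alpha_k\le1/L$. The cost is unaffected by rescaling the objective. If $\alpha_k\Gamma\le1$, so that a step cannot move a logit by more than one at any policy, the run has at least $\tau$ iterations.

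Our first bound allows the objective to be designed with full knowledge of the MDP.

**Theorem 1.** *For each $N$ there is an MDP with $N+1$ states and two actions for which the following holds. Let $\Psi$ be any $C^1$ function whose gradient is critic-consistent. Every ascent run from $\theta_0=0$ to a $(\gamma/8)$-optimal policy has*

$$\tau\ge\max\Big\{\frac{\sqrt N}{2}-1,\ \frac{N}{4R+8}\Big\}.$$

The mechanism is that a gradient couples states in both directions. If $N$ states respond strongly to the policy at a shared successor, the gradient at that successor must be very large somewhere. This forces a small step size.

Regularized objectives need not be critic-consistent, so our second bound replaces that assumption with a restriction on information. A *surrogate objective* is a family

$$\Psi_M(\theta)=f(\theta,r,\rho,P_\theta,Q^\theta),$$

where $f$ is arbitrary, subject only to each $\Psi_M$ being $C^1$. This includes the expected return, its entropy and log-barrier regularizations, and every smooth function of the occupancy measure and the advantages.

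**Theorem 2.** *For each $N$ there are two MDPs with $N+3$ states, two actions and uniform start weights for which the following holds. Take any surrogate objective, any finite $R\ge1$, and $\varepsilon=\gamma^2/48$.*

*(a) In one of the MDPs, there is an initialization in $B_R$ from which every ascent run to an $\varepsilon$-optimal policy costs at least $N/(4R)$.*

*(b) Suppose both gradients are $L$-Lipschitz on $B_R$. In one of the MDPs, there is an initialization from which every such run with $\alpha_k\le1/L$ has at least $\sqrt N/(2R)$ iterations.*

The next result shows that part (a) is tight in $N$, and that dropping the objective removes the dependence on $N$.

**Proposition 1.** *Fix $\varepsilon>0$ and a bound on the number of actions. For every sufficiently large finite $R$ there is a constant $C$, independent of the MDP, with the following property. Clipped EAC, with step size $1/(8H^3)$ and weights $0<d_{\min}\le d(s)\le H$ that may vary over time, reaches an $\varepsilon$-optimal policy from every point of $B_R$ within $C/d_{\min}$ iterations.*

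Taking $d=d_\theta$ with $\rho\equiv1/|\mathcal S|$ gives an ascent run on $J$ of cost $O(|\mathcal S|)$, because $\nabla J$ is then $8H^3$-Lipschitz [1; 13]. In this setting, no surrogate improves on the expected return in its dependence on $|\mathcal S|$. Taking $d\equiv1$ gives an objective-free rule (Theorem 5) that needs $O(1)$ iterations and never moves a logit by more than one.

Some restriction on step sizes is necessary, since clipped policy gradient with enormous steps behaves like policy iteration. Our bounds do not count the iterations of methods that normalize or precondition the current gradient.

## 5 Conditions for Stability

We now let states share parameters. A single MDP on which a rule is not a gradient is enough to make its dynamics arbitrary.

**Theorem 3.** *For an admissible rule, exactly one of the following holds.*

1. *The rule has an objective.*
2. *The rule is* universal: *for every $n$, compact $K\subset\mathbb R^n$, continuous $f:K\to\mathbb R^n$ and $\varepsilon>0$, there are an MDP $M$, a log-linear class $(\Phi,b)$ and constants $\lambda,\eta>0$ such that*

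$$\big\|\lambda\Phi^\top\Delta_M(b+\Phi w+\xi)-f(w)\big\|\le\varepsilon\quad\text{whenever }w\in K,\ \|\xi\|_\infty\le\eta.\tag{4}$$

The factor $\lambda$ only rescales the step size. The term $\xi$ shows that the approximation survives small perturbations of the logits. The MDP is a disjoint union of copies of two MDPs that depend only on the rule; we give no bound on the number of copies.

**Corollary 1.** *Let $\Delta$ be admissible and objective-free, and let $\varepsilon>0$. There are an MDP, a three-parameter log-linear class whose closure contains an optimal policy, a nonempty open set of initializations, and $\bar\alpha>0$ with the following property. Every run of (2) from this set, with $0<\alpha_k\le\bar\alpha$ and $\sum\alpha_k=\infty$, is bounded and has $\inf_k\|G(w_k)\|>0$. At one state, whose possible values form the interval $[0,1]$, the value is below $\varepsilon$ infinitely often and above $1-\varepsilon$ infinitely often.*

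To state the trade-off, write $\Gamma_M=\sup_\theta\|\Delta_M(\theta)\|_\infty$.

**Definition 4.** *A rule is* dimension-free *if for each $\varepsilon>0$ there is a $T$ with the following property. On every two-action MDP with rewards in $[0,1]$ and $\rho\equiv1$, and for every constant step size $\alpha\le1/\Gamma_M$, iteration (1) from $\theta_0=0$ reaches an $\varepsilon$-optimal policy within $T/(\alpha\Gamma_M)$ steps.*

*A rule is* stable *if, for every MDP and log-linear class, every bounded run of (2) with $\alpha_k\to0$ and $\sum\alpha_k=\infty$ has $\liminf_k\|G(w_k)\|=0$.*

Stability is a weak requirement. It asks for neither a rate nor a good limiting policy.

**Theorem 4.** *A continuous admissible rule is stable if and only if it has an objective. If it is dimension-free, it is universal. In particular, no continuous admissible rule is both dimension-free and stable.*

Each property is attainable separately. The policy gradient is stable. The advantage update is dimension-free: Agarwal et al. [1] show that, with two actions and $\theta_0=0$, its error after $K$ steps is at most $H\log2/(\alpha K)+H^2/K$. Since $\Gamma_M\le H$, we may take $T=2H^2/\varepsilon+1$.

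The advantage update is the tabular form of the natural policy gradient [8]. Under function approximation, the natural gradient remains an ascent direction for $J$ by inverting the Fisher matrix, which takes it outside (2). Theorem 4 shows that backpropagation alone cannot combine the two properties, whichever continuous admissible signal it is given.

### 5.1 Expected and Argmax Actor-Critic

A rule has *product form* if

$$\Delta_M(\theta)(s,\cdot)=d(s;\theta)\,F\big(\theta(s,\cdot),Q^\theta(s,\cdot)\big).$$

The weight $d$ is positive and $C^1$ in $\theta$. It may depend on $P$ and $\rho$, but not on $r$. There is one function $F$ for each number of actions. It is continuous in its first argument and may be discontinuous in its second. All three examples of Section 3 have this form.

**Theorem 5.** *Suppose an admissible rule of product form has an objective. Then:*

*(a) $F(y,q)=c(y)\nabla_y(\pi_y^\top q)$ for a positive function $c$, where $\pi_y$ is the softmax of $y$.*

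*(b) In some MDP, the weight $d$ depends on $\theta$.*

*(c) On every MDP with at least three actions in each state, $\Delta_M=\nabla(\nu^\top V^\theta)$ for a vector $\nu\in\mathbb R^{\mathcal S}$ independent of $\theta$ and $r$.*

This is a converse to the policy gradient theorem. By (a), AAC is objective-free for every weighting allowed here. By (b), so is every admissible product rule with policy-independent weights, including off-policy EAC. All of these rules are universal and fail as described in Corollary 1.

## 6 Related Work

Li et al. [12] prove that softmax gradient ascent on the expected return can take exponential time. Their bound is much larger than ours, but is specific to that objective: adding a log barrier gives polynomial bounds [1]. Dimension-free rates for the natural gradient are due to Agarwal et al. [1]. Theorems 1 and 2 show that, under our step-size conditions, redesigning the objective within the stated classes cannot recover such rates. Laroche and Tachet des Combes [10] show that policy gradient updates are slow to unlearn. The proof of Theorem 2 also forces unlearning, and bounds its speed for an arbitrary surrogate.

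Czarnecki et al. [5] show that some distillation updates are not gradients and can oscillate. Nota and Thomas [14] show that omitting the outer discount destroys the gradient property. Our proof of Theorem 5 begins with a two-state MDP like theirs. Imani et al. [7] give a counterexample for an off-policy update and correct it with emphatic weights. Oscillation in approximate policy iteration is classical [3]. Theorem 3 applies to all admissible objective-free rules at once. Further families of non-gradient updates appear in [6].

The proof of Theorem 3 borrows the Hahn–Banach method of Cybenko [4] and the differentiation argument of Leshno et al. [11]. The additional difficulties here are that weights must be positive and that the same feature matrix acts on input and output. Universality of replicator dynamics in games, an analogous phenomenon, is proved in [2].

## 7 Conclusion

Under bounded step sizes, objective-free updates can be faster than gradient ascent on every objective in two broad classes. Among continuous admissible rules, however, having an objective is exactly what stability with log-linear policies requires. These are worst-case results. They show that a guarantee for EAC or AAC with off-policy weights and shared parameters must restrict the features or the MDP, or change how the update reaches the parameters. We leave open whether the $\sqrt{|\mathcal S|}$ bound for unclipped logits is tight.

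## References

[1] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

[2] G. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

[3] D. Bertsekas. Approximate policy iteration: A survey and some new methods. *Journal of Control Theory and Applications*, 2011.

[4] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 1989.

[5] W. Czarnecki, R. Pascanu, S. Osindero, S. Jayakumar, G. Swirszcz, and M. Jaderberg. Distilling policy distillation. *AISTATS*, 2019.

[6] R. Gummadi, S. Kumar, J. Wen, and D. Schuurmans. A parametric class of approximate gradient updates for policy optimization. *ICML*, 2022.

[7] E. Imani, E. Graves, and M. White. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018.

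[8] S. Kakade. A natural policy gradient. *NeurIPS*, 2002.

[9] S. Kumar, Z. Ahmed, R. Dadashi, D. Schuurmans, and M. G. Bellemare. Generalized policy updates for policy optimization. *NeurIPS Optimization Foundations for Reinforcement Learning Workshop*, 2019.

[10] R. Laroche and R. Tachet des Combes. Beyond the policy gradient theorem for efficient policy updates in actor-critic algorithms. *AISTATS*, 2022.

[11] M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

[12] G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

[13] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[14] C. Nota and P. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.

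[15] R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.

[16] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

## A Appendix

In the MDPs below, unspecified rewards are zero, and an action with no specified successor ends the episode.

### A.1 Proofs for Speed

Summing (3) and applying Cauchy–Schwarz shows that every ascent run with $0<\tau<\infty$ satisfies

$$\Psi(\theta_K)-\Psi(\theta_0)\ge\frac{\Gamma\,\|\theta_K-\theta_0\|^2}{2\tau}.\tag{5}$$

**Proof of Theorem 1.** The MDP has a hub $h$ with rewards $(1,0)$, together with $N$ leaves, and $\rho\equiv1$. At a leaf, action 1 moves to $h$ and action 2 pays $\gamma/4$. Action 1 is strictly better at the leaves when $\pi(1|h)>1/4$, and strictly worse when $\pi(1|h)<1/4$. Write $\theta=(x,y)$, where $y$ contains the two hub logits. We may assume $\Gamma<\infty$.

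The value error at leaf $i$ is at least $(3\gamma/4)\pi(2|i)$. At the end of the run, therefore, $\pi(2|i)\le1/6$, and the two logits of $i$ differ by at least $\log5$. Hence $\|x_K\|^2\ge N(\log5)^2/2\ge N$.

Critic consistency at the hub gives $\pi(1|h)\ge1/2$ throughout the run. Consistency at the leaves then gives $x_K(i,1)\ge0\ge x_K(i,2)$.

Now let $y^\circ=(-1,1)$, for which $\pi(1|h)<1/4$. At $y^\circ$ the signs of all the leaf derivatives are reversed, whatever the value of $x$. Thus $\Psi(x_K,y^\circ)\le\Psi(0,y^\circ)$, and

$$\begin{aligned}\Psi(x_K,y_K)-\Psi(0,0)&\le\big[\Psi(x_K,y_K)-\Psi(x_K,y^\circ)\big]+\big[\Psi(0,y^\circ)-\Psi(0,0)\big]\\&\le\Gamma\,(2\|\theta_K\|_\infty+4).\end{aligned}$$

With (5), this gives $\tau(\|\theta_K\|_\infty+2)\ge N/4$. Both bounds follow from $\|\theta_K\|_\infty\le\min\{\tau,R\}$. ∎

**Proof of Theorem 2.** The MDPs $M_+$ and $M_-$ have states $u,v,v'$ and $N$ leaves. State $v$ has rewards $(1,0)$, and $v'$ has rewards $(1/2,1/2)$. At a leaf, action 1 moves to $u$ and action 2 pays $7\gamma^2/8$. The MDPs differ only at $u$:

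- In $M_+$, action 1 moves to $v$ and action 2 moves to $v'$.
- In $M_-$, each action moves to $v$ or $v'$ with equal probability.

At a leaf $i$, $Q^*(i,1)$ equals $\gamma^2$ in $M_+$ and $3\gamma^2/4$ in $M_-$. The optimal leaf actions are therefore opposite, with action gap $\gamma^2/8$ in both MDPs. An $\varepsilon$-optimal policy gives the wrong action probability at most $1/6$. So if two logit vectors are $\varepsilon$-optimal in $M_+$ and $M_-$ respectively, the squared distance between their leaf logits is at least

$$N(2\log5)^2/2\ge5N.\tag{6}$$

Write $\theta=(x,y)$, where $y$ contains the four logits at $u$ and $v$. When $y=0$, both $v$ and $v'$ have value $1/2$, and the MDPs have the same $P_\theta$ and $Q^\theta$. They also share $r$ and $\rho$. Their objectives thus satisfy

$$\Psi_+(x,0)=\Psi_-(x,0)=:\Psi_0(x)\quad\text{for all }x.\tag{7}$$

*(a)* Suppose that in both MDPs, from every initialization, some ascent run of cost below $N/(4R)$ reaches an $\varepsilon$-optimal policy. The gradient bounds $\Gamma_\pm$ are then positive. Concatenate such runs forever, alternating between the MDPs and starting each run where the previous one ended.

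By (5) and (6), each run after the first increases its objective $\Psi_\pm$ by at least $10R\Gamma_\pm$. By (7), $|\Psi_+-\Psi_-|\le4R(\Gamma_++\Gamma_-)$ on $B_R$. A round of two runs and two changes of objective therefore increases $\Psi_+$ by at least $2R(\Gamma_++\Gamma_-)$. This is impossible, because $\Psi_+$ is bounded on $B_R$.

*(b)* Suppose that fewer than $K_0=\sqrt N/(2R)$ iterations always suffice, and concatenate runs in the same way. By (7),

$$\|\nabla_x\Psi_\pm(x,y)-\nabla\Psi_0(x)\|\le L\|y\|\le2RL.$$

Let $\delta$ be the change in $x$ during one step. Since clipping is a projection, $\langle\nabla_x\Psi_\pm,\delta\rangle\ge\|\delta\|^2/\alpha_k\ge L\|\delta\|^2$. Smoothness of $\Psi_0$ gives

$$\Psi_0(x+\delta)-\Psi_0(x)\ge\tfrac L2\|\delta\|^2-2RL\|\delta\|\ge L\big(\tfrac14\|\delta\|^2-4R^2\big).$$

By (6) and Cauchy–Schwarz, each run after the first increases $\Psi_0$ by at least

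$$L\Big(\frac{5N}{4K_0}-4R^2K_0\Big)=\frac{LR\sqrt N}{2}.$$

This contradicts the boundedness of $\Psi_0$. ∎

**Proof of Proposition 1.** Let $n$ bound the number of actions and put $\eta=\varepsilon/(2H)$. Take $R$ large enough that $He^{2-2R}<\eta/(en^2)$.

Fix a state $s$, and write $\pi_a$, $A_a$ and $\delta_a$ for its probabilities, advantages and logit changes in one step. We have $\delta_aA_a\ge0$, and each change is at most one in magnitude even before clipping. Since $\sum_a\pi_aA_a=0$, the new policy $\pi'$ satisfies

$$\sum_a\pi'_aA_a=\frac{\sum_a\pi_a(e^{\delta_a}-1)A_a}{\sum_a\pi_ae^{\delta_a}}\ge e^{-2}\sum_a\pi_a|\delta_aA_a|\ge0.$$

This holds at every state. By the performance difference identity, $V(s)$ increases by at least $\sum_a\pi'_aA_a$.

Suppose some action has $A_a\ge\eta$. We find an action whose step is not clipped.

- If $\theta(s,a)\le R-1$, the step of $a$ is not clipped, and $\pi_aA_a\ge\eta e^{-2R}/n$.
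- Otherwise $\pi_a\ge1/(en)$, so some action $a'$ has $\pi_{a'}A_{a'}\le-\eta/(en^2)$. Its logit is at least $1-R$, since a smaller logit would give $\pi_{a'}|A_{a'}|\le He^{2-2R}$. Its step is not clipped.

In either case, $V(s)$ increases by at least $c\,d_{\min}$, where $c>0$ depends only on $\gamma,\varepsilon,n,R$.

Finally, let $E=\|V^*-V^\theta\|_\infty>\varepsilon$. At any state with error at least $E-\eta$,

$$\max_aA^\theta(s,a)\ge V^*(s)-V^\theta(s)-\gamma E\ge\eta.$$

The errors at the other states do not increase. Each step thus reduces $E$ by at least $\min\{\eta,c\,d_{\min}\}$. The result follows because $E\le H$ and $d_{\min}\le H$. ∎

### A.2 Proof of Universality

Fix an admissible rule. Let $\mathcal C_n$ be the set of continuous fields $f:\mathbb R^n\to\mathbb R^n$ that can be approximated as in (4), for every compact $K$ and every $\varepsilon>0$. A *mollification* of $\Delta_M$ is a field $\int\Delta_M(\theta+z)\varphi(z)\,dz$, where $\varphi$ is a smooth, compactly supported probability density. It is smooth, and it and each of its derivatives are bounded.

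**Lemma 1.** *(a) $\mathcal C_n$ is a convex cone, closed under locally uniform limits.*

*(b) If $f\in\mathcal C_m$, $B\in\mathbb R^{m\times n}$ and $c\in\mathbb R^m$, then the* pullback *$w\mapsto B^\top f(Bw+c)$ is in $\mathcal C_n$.*

*(c) If $M$ has $m$ logits, every mollification of $\Delta_M$ is in $\mathcal C_m$.*

*Proof.* (a) Closure under limits and positive multiples is immediate, and $\Phi=0$ gives the zero field. To add two approximations, perturb their factors $\lambda$ to rationals $p_1/q$ and $p_2/q$. Take $p_1$ copies of the first MDP and $p_2$ copies of the second, each with its own features and offset. By separability, the union with $\lambda=1/q$ approximates the sum.

(b) Replace $(\Phi,b)$ by $(\Phi B,b+\Phi c)$.

(c) Partition $\mathbb R^m$ into cubes of side $h$, with centers $z_j$ and $\varphi$-masses $p_j$. Let $o_h(\theta)$ be the diameter of the image under $\Delta_M$ of the open cube of radius $2h$ about $\theta$. This function is bounded and lower semicontinuous. It tends to zero as $h\to0$ at every continuity point of $\Delta_M$. For $w\in K$ and $\|\xi_j\|_\infty\le h$,

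$$\Big\|\sum_jp_j\Delta_M(w+z_j+\xi_j)-\int\Delta_M(w+z)\varphi(z)\,dz\Big\|\le\|\varphi\|_\infty\int_{K+\operatorname{supp}\varphi}o_h.$$

The right side tends to zero by dominated convergence. Approximate the finitely many nonzero $p_j$ by rationals, and use copies of $M$ with $\Phi=I$ and $b=z_j$ as in (a). Different copies may receive different perturbations, since the bound is preserved by averaging. ∎

Let $W$ be the following MDP with states $0,1,2$. At state 0, action $i\in\{1,2\}$ moves to state $i$. State 1 has rewards $(1,0)$ and state 2 has rewards $(1/2,0)$. Action 1 is optimal everywhere. Let $e_s$ be the unit vector of the logit $(s,1)$.

**Lemma 2.** *There are $\theta^\circ$ and $u=te_0+3e_1+6e_2$, with $t>0$, such that $\Delta_W$ is continuous at $\theta^\circ$ and at $\theta^\circ\pm u$, and the function $g_0(z)=u^\top\Delta_W(\theta^\circ+zu)$ satisfies $g_0(\pm1)>0>g_0(0)$.*

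*Proof.* At state 0, the comparison between the actions is given by the sign of $\pi(1|1)-\pi(1|2)/2$. This is negative at $\theta=-2e_1$. It is positive at $-2e_1\pm u$, whatever the value of $t$. These signs persist near $-2e_1$, uniformly in $t$.

Choose a nearby $\theta^\circ$ such that $\Delta_W$ is continuous at $\theta^\circ$ and at $\theta^\circ\pm u$ for every positive integer $t$. Almost every point qualifies. By critic consistency, all three terms of $g_0(\pm1)$ are positive. Also $\Delta_W(\theta^\circ)(0,1)<0$, so $g_0(0)<0$ for large $t$. ∎

**Lemma 3.** *$\mathcal C_n$ contains the gradient of every smooth function.*

*Proof.* In the definition of $g_0$, replace $\Delta_W$ by a sufficiently narrow mollification. By Lemmas 1 and 2, this gives $g\in\mathcal C_1$ such that $g$ and $g'$ both take both signs. The function $g$ and each of its derivatives are bounded.

Suppose $\mathcal C_1$ is not dense in $C(I)$ for some compact interval $I$. By Hahn–Banach, there is a nonzero signed measure $\mu$ on $I$ with $\int f\,d\mu\ge0$ for all $f\in\mathcal C_1$. By Weierstrass's theorem, $\mu$ has a first nonzero moment $m_k$. For every $a>0$ and $c\in\mathbb R$, Lemma 1(b) gives

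$$0\le\int g(aw+c)\,d\mu(w)=\frac{a^k}{k!}\,m_k\,g^{(k)}(c)+O(a^{k+1}).$$

Letting $a\to0$ shows that $g^{(k)}$ never changes sign. This is false for $k=0,1$. For $k\ge2$, it makes the bounded function $g^{(k-2)}$ convex or concave, hence constant. Then $g$ is a bounded polynomial and so is constant, which is also false.

Thus $\mathcal C_1=C(\mathbb R)$. Pulling back by $w\mapsto\ell^\top w$ puts $\pm\nabla(\ell^\top w)^k$ in $\mathcal C_n$. Powers of linear forms span the polynomials, and polynomials approximate smooth functions in $C^1$ on compact sets. ∎

**Proof of Theorem 3.** Suppose the rule has an objective and (4) holds. Averaging (4) over $\xi$ against a smooth density gives a smooth gradient field within $\varepsilon$ of $f$. For $\varepsilon<1$, this is impossible when $f$ is the unit tangent field of a circle. So the two alternatives are exclusive.

Now suppose the rule is objective-free, and let $M_0$ be an MDP on which it has no objective. Some mollification of $\Delta_{M_0}$ is not a gradient. Otherwise, as the mollifiers shrink, their uniformly Lipschitz potentials, normalized to vanish at zero, would have a locally uniformly convergent subsequence. Its limit would be an objective for $\Delta_{M_0}$.

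The Jacobian of this mollification is therefore asymmetric somewhere. Pulling back to a coordinate plane gives a bounded smooth field $(p,q)\in\mathcal C_2$ whose curl $\kappa=q_x-p_y$ is bounded and not identically zero.

By Green's theorem, the integral of $\kappa$ over a square of side $\ell$ is $O(\ell)$, so $\kappa$ is not constant. It is then nonconstant on some horizontal or vertical line. After exchanging and translating coordinates, we may assume that $\kappa(\cdot,0)$ is nonconstant.

By Lemma 3, we can subtract the gradient of $\int_0^xp(t,y)\,dt$ and remain in $\mathcal C_2$. This leaves a field $(0,\chi(x,y))$ with $\chi_x=\kappa$. Pull it back by $(x,y)\mapsto(ax+c,\delta y)$, divide by $|\delta|$, and let $\delta\to0$ from either side. With $\chi_0=\chi(\cdot,0)$, we obtain

$$\big(0,\pm\chi_0(ax+c)\big)\in\mathcal C_2\qquad\text{for all }a,c.$$

The continuous functions $h$ with $(0,\pm h(x))\in\mathcal C_2$ form a closed linear space. Differentiating $k$ times in $a$ at $a=0$ shows that this space contains $\chi_0^{(k)}(c)\,x^k$. The function $\chi_0$ is not a polynomial, because its derivative is bounded and nonconstant. For each $k$ we can therefore choose $c$ with $\chi_0^{(k)}(c)\ne0$, so $(0,\pm x^k)\in\mathcal C_2$.

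Finally, pull back by $w\mapsto(\ell^\top w,v^\top w)$ for arbitrary $\ell,v\in\mathbb R^n$. This gives $\pm(\ell^\top w)^kv\in\mathcal C_n$. These fields span all polynomial vector fields, which are dense on every compact set. Only copies of $M_0$ and $W$ have been used. ∎

### A.3 Proofs for Stability

**Proof of Corollary 1.** On the annulus $K=\{w\in\mathbb R^2:1\le\|w\|\le3\}$, let $f$ have radial component $2-\|w\|$ and tangential component $1$. Apply Theorem 3 with accuracy $1/8$. Replicating the resulting MDP makes $\lambda$ as small as we wish.

Adjoin a single state $s^\circ$ with rewards $(1,0)$ and logits $(\ell w_1,0)$, where $\ell>0$ satisfies $e^{1-\ell/2}<\varepsilon$. For small enough $\lambda$, the enlarged MDP $M_1$ satisfies (4) with accuracy $1/4$.

We now introduce a third parameter $z$. Let $u^*$ be the indicator vector of a deterministic optimal policy of $M_1$. Add $\delta zu^*$ to the logits of $M_1$, where $0<\delta\le\min\{\eta,1\}$. Also adjoin $W$, with the logits $\theta^\circ+zu$ of Lemma 2. As $z\to\infty$, the policy converges to an optimal policy of the union.

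The $z$-component of $G$ is $g_0(z)+O(\delta)$, uniformly in $w$. For small $\delta$, Lemma 2 makes it positive near $z=-1$ and negative near $z=0$. Since $G$ is bounded, small steps preserve $z\in[-1,0]$.

On $K\times[-1,0]$, the $w$-component of $\lambda G$ is within $1/4$ of $f$. Its radial part is at least $1/4$ when $\|w\|\le3/2$, and at most $-1/4$ when $\|w\|\ge5/2$. Small steps therefore preserve $K$ as well. We take the interior of $K\times[-1,0]$ as the set of initializations.

The tangential part of $\lambda G$ is at least $3/4$. Hence $\|G\|$ stays bounded away from zero, and the angle of $w$ advances by $\Theta(\alpha_k)$ at step $k$. The iterates wind forever in small steps, so $w_1\ge1/2$ and $w_1\le-1/2$ each occur infinitely often. The claim follows from $V(s^\circ)=1/(1+e^{-\ell w_1-\delta z})$. ∎

**Proof of Theorem 4.** An objective-free admissible rule is not stable, by Corollary 1.

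Suppose a continuous admissible rule has an objective. Then $\Psi_M$ is $C^1$, and $G$ is the gradient of $\psi(w)=\Psi_M(b+\Phi w)$. Consider a bounded run with $\alpha_k\to0$ and $\|G(w_k)\|\ge c>0$ for all large $k$. Uniform continuity of $G$ on compact sets gives $\psi(w_{k+1})-\psi(w_k)\ge\alpha_kc^2/2$ for all large $k$. Since $\psi$ is bounded along the run, $\sum\alpha_k<\infty$. Thus the rule is stable.

Suppose this rule is also dimension-free, with constant $T$ for $\varepsilon=\gamma/8$. Run it on the MDP of Theorem 1. Until they reach an $\varepsilon$-optimal policy, the iterates satisfy $\|\theta_k\|_\infty\le T$, for every permitted $\alpha$. On this compact set the update is uniformly continuous. It is also bounded away from zero, by critic consistency at the hub. Hence (3) holds for small enough $\alpha$.

We obtain an ascent run of cost at most $T$, so $T\ge\sqrt N/2-1$ for every $N$, a contradiction. A continuous admissible dimension-free rule is therefore objective-free, and it is universal by Theorem 3. ∎

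### A.4 Proof of Theorem 5

*Parts (a) and (b).* Consider an MDP with two states. State 1 has two actions: the first pays $t_0$ and moves to state 2, and the second pays zero. State 2 has $n\ge2$ actions with reward vector $q$. Let $x$ and $y$ be the logits of the two states, and put $v(y)=\pi_y^\top q$. With $\mathbf e=(1,0)$, define

$$I(y,t)=\int_0^1d(1;\sigma\mathbf e,y)\,F_1\big(\sigma\mathbf e,(t,0)\big)\,d\sigma,\qquad D(y)=d(2;\mathbf e,y)-d(2;0,y).$$

Neither function depends on the rewards. For each $t$, the function $I(\cdot,t)$ is continuous. By critic consistency, it has the sign of $t$ when $t\ne0$.

Let $\Psi$ be an objective for this MDP. The identity $\nabla_y\Psi=d(2;x,y)F(y,q)$ holds everywhere, because its right side is continuous. So $\Psi(\mathbf e,y)-\Psi(0,y)$ is $C^1$ with gradient $D(y)F(y,q)$.

For almost every $y$, the identity for $\nabla_x\Psi$ holds for almost every $x$, and hence for all $x$ by continuity in $x$. Integrating it from $0$ to $\mathbf e$ gives:

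$$I\big(y,t_0+\gamma v(y)\big)\text{ agrees a.e. with a }C^1\text{ function whose gradient is }D(y)F(y,q).\tag{8}$$

Take $q=0$. By continuity, (8) shows that $I(\cdot,t_0)$ has gradient $D(y)F(y,0)$ for every $t_0$. Hence $I(y,t)=I(y,0)+h(t)$ for some function $h$. Substituting this into (8) gives:

$$h\big(t_0+\gamma v(y)\big)\text{ agrees a.e. with a }C^1\text{ function whose gradient is }D(y)\big(F(y,q)-F(y,0)\big).\tag{9}$$

For nonconstant $q$, the gradient of $v$ never vanishes and its range is $(\min q,\max q)$. Using $v$ as a local coordinate and applying Fubini's theorem, (9) shows that $h$ agrees almost everywhere with a continuous function $\tilde h$.

The gradient in (9) does not depend on $t_0$, and the range of $v$ can be any bounded open interval. So $\tilde h(t_0+t)-\tilde h(t)$ does not depend on $t$, and $\tilde h$ is affine. Its slope $\beta$ is positive, because $I(y,t)$ has the sign of $t$. Therefore

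$$\beta\gamma\nabla v(y)=D(y)\big(F(y,q)-F(y,0)\big)\qquad\text{for all }y.$$

This also holds for constant $q$, since both sides then vanish by (9).

It follows that $D$ never vanishes, which proves (b). It also follows that $F(y,q)=F(y,0)+c(y)\nabla v(y)$, where $c=\beta\gamma/D$ is $C^1$. Apply critic consistency when $q$ is a positive or negative multiple of a coordinate vector, and let the multiple tend to zero. This gives $F(y,0)=0$, and then $c>0$, proving (a).

*Part (c).* Fix $P$ and $\rho$. Write $Z=(I-\gamma P_\theta)^{-1}$ and $g_s=\sum_aQ^\theta(s,a)\nabla\pi_\theta(a|s)$. By (a), $\Delta_M=\sum_sm_sg_s$, with $C^1$ weights $m_s(\theta)$ that do not depend on $r$. The policy gradient theorem gives $\nabla V^\theta(s')=\sum_sZ_{s's}g_s$. Hence

$$\Delta_M=\sum_{s'}\nu_{s'}(\theta)\nabla V^\theta(s'),\qquad\nu^\top=m^\top(I-\gamma P_\theta),$$

and $\nu$ does not depend on $r$.

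Write $p\wedge p'=pp'^\top-p'p^\top$ and $\zeta_s=\sum_{s'}Z_{s's}\nabla\nu_{s'}$. Since $\Delta_M$ is a $C^1$ gradient field, its Jacobian is symmetric. This says that

$$0=\sum_{s'}\nabla\nu_{s'}\wedge\nabla V^\theta(s')=\sum_{s,a}Q^\theta(s,a)\;\zeta_s\wedge\nabla\pi_\theta(a|s).$$

At a fixed $\theta$, the map $r\mapsto Q^\theta$ is a bijection. Hence $\zeta_s\wedge\nabla\pi_\theta(a|s)=0$ for every $(s,a)$. With at least three actions, the vectors $\nabla\pi_\theta(a|s)$ at a state span a space of dimension at least two, which forces $\zeta_s=0$. Since $Z$ is invertible, $\nabla\nu=0$, so $\nu$ is constant. ∎
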